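\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\d}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A complexity dichotomy for backward stochastic Volterra integral equations in time-inconsistent control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which discount kernels the equilibria of smooth convex stochastic control problems, described by coupled backward stochastic Volterra integral equations (BSVIEs), can be computed without the curse of dimensionality. If the kernel factorizes, as it does under exponential discounting, accuracy $\varepsilon$ per component requires a number of cost evaluations that is polynomial in $1/\varepsilon$ and independent of the dimension $d$. For \emph{every} other continuously differentiable kernel, every randomized algorithm needs $e^{cd}$ evaluations at some fixed accuracy. For such kernels even explicit linear-quadratic problems with box constraints are NP-hard at a fixed accuracy per component, and PSPACE-hard at a fixed absolute accuracy. This covers hyperbolic discounting, however weak, on every horizon, however short. It follows that equilibrium values have no neural network approximations of polynomial size unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, and that the loss of the deep BSVIE solver can be exponentially small far from the solution.
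\end{abstract}

\section{Introduction}
Backward stochastic Volterra integral equations (BSVIEs) describe the value of a cost stream to an agent whose preferences change with the evaluation date. Coupled with a forward stochastic differential equation (FSDE), they characterize equilibria of time-inconsistent control problems. Gnoatto, Garc\'ia Trillos and Andersson~\cite{GGA} proposed a neural network solver for such systems, with the aim of reaching high dimensions. We ask whether time inconsistency changes what can be computed there.

To pose the question, start from a system of $d$ components, each with its own unit noise and its own bounded control,
\begin{equation}\label{eq:state}
X_s=x+\int_t^s\alpha_r\d r+W_s-W_t,\qquad \alpha_s\in A(s)\subseteq[-1,1]^d.
\end{equation}
At date $t$ the agent evaluates a convex running cost $c$ and a convex terminal cost $g$ by
\begin{equation}\label{eq:cost}
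J(t,x;\alpha)=\E\Big[\int_t^TD(t,s)\,c(s,X_s,\alpha_s)\d s+G(t)\,g(X_T)\Big].
\end{equation}
We call $(D,G)$ the \emph{kernel}, and say that it \emph{factorizes} if, for some positive function $M$,
\[
D(t,s)=M(s)/M(t),\qquad G(t)=M(T)/M(t).
\]
In that case the agent ranks future controls in the same way at all dates, and Bellman's principle holds. Otherwise, following Strotz~\cite{Strotz}, one seeks an equilibrium between the agent's successive selves. With $R(s,x,p)$ the minimizer of $a\cdot p+c(s,x,a)$ over $A(s)$, this leads to the coupled FSDE-BSVIE
\begin{equation}\label{eq:BSVIE}
\begin{cases}
\displaystyle X_t=x_0+\int_0^tR(s,X_s,Z_{s,s})\d s+W_t,\\[8pt]
\displaystyle Y_t=G(t)g(X_T)+\int_t^TD(t,s)\,c\big(s,X_s,R(s,X_s,Z_{s,s})\big)\d s-\int_t^TZ_{t,s}^\top\d W_s,
\end{cases}
\end{equation}
see~\cite{WY}. Failure of factorization is the reason given in~\cite{GGA} for passing to Volterra equations, and it is illustrated there by the following two kernels.

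\begin{example}[Hyperbolic discounting]
Let $D(t,s)=(1+k_1(s-t))^{-k_2}$ and $G(t)=D(t,T)$. This kernel does not factorize for any $k_1,k_2,T>0$.
\end{example}

\begin{example}[Two rates]
Let $D(t,s)=\exp(-\int_t^s(r_u+\lambda_u)\d u)$ and $G(t)=\exp(-\int_t^Tr_u\d u)$, with a continuous short rate $r$ and a continuous hazard rate $\lambda>0$. Each weight is exponential, but the pair does not factorize.
\end{example}

Existence and uniqueness of equilibria have been studied extensively, see \cite{Yong,BKM,WY,HP} and the recent global theory of L\"u, Ma and Wang~\cite{LMW}. Learning methods are developed in \cite{GGA,AP,GHY}. For time-consistent problems, several classes are known to be free of the curse of dimensionality \cite{HJK,BJKK}, and it is natural to hope that a second time variable costs only a polynomial factor more.

On the side of lower bounds, the curse is classical for nonconvex optimization and control \cite{NY,CT}, where it has nothing to do with discounting. Hardness results for present-biased agents concern combinatorial questions on task graphs, see for instance \cite{AK,KOR}. The closest work to ours is that of Jeroslow~\cite{Jeroslow} on multilevel linear programs, in which the objective of each player can be chosen freely. In \eqref{eq:cost} all selves share the same costs and disagree only through one prescribed smooth kernel. We know of no earlier result that separates the complexity of \eqref{eq:BSVIE} from that of its time-consistent counterpart.

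Our contributions are the following.
\begin{enumerate}
\item On one fixed class of smooth convex problems, we prove that the equilibrium value is free of the curse of dimensionality if and only if the kernel factorizes. The number of evaluations needed is either independent of $d$ or at least exponential in $d$.
\item For kernels that do not factorize, we prove NP-hardness and PSPACE-hardness for explicitly given linear-quadratic problems with box constraints.
\item We deduce limits on the size of neural network approximations and on a posteriori error bounds for the solver of~\cite{GGA}.
\end{enumerate}
The optimal value of an agent who can commit is tractable for every kernel. An agent who cannot commit may still steer the state to a place where later selves act as the present self wishes. Our proofs show that finding such a place is hard.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the main results. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:deep} draws the consequences for deep solvers.

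\section{Preliminaries}\label{sec:prelim}
This section introduces the problem class, defines the equilibrium, and bounds what one self can gain from a short deviation. Throughout, $T>0$ is fixed, $\Delta[0,T]^2=\{(t,s):0\le t\le s\le T\}$, $|\cdot|$ is the Euclidean norm, and $W$ is a $d$-dimensional Brownian motion with its augmented filtration. Outside the appendix, $C$ denotes constants that depend only on $T$ and the kernel.

\subsection{A class of convex control problems}
\begin{assumption}\label{ass:kernel}
The functions $D\colon\Delta[0,T]^2\to(0,\infty)$ and $G\colon[0,T]\to(0,\infty)$ are continuously differentiable, and $D(t,t)=G(T)=1$.
\end{assumption}
Let $L$ be a bound for $|\partial_1D|$ and $|G'|$, and let $\bar G\ge\max G$ be an integer. The \emph{defect} of the kernel is
\[
m(t,s)=G(t)-D(t,s)G(s).
\]
The kernel factorizes if and only if $m\equiv0$, in which case one can take $M=1/G$.

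\begin{assumption}\label{ass:class}
The set $A(s)\subseteq[-1,1]^d$ is a product of closed intervals that contain $0$ and have endpoints Borel in $s$. The running cost is $c(s,x,a)=\frac12|a|^2+\ell(s,x,a)$ with $\ell$ Borel. The functions $\ell(s,\cdot,\cdot)$ on $\R^{2d}$ and $g$ on $\R^d$ are convex and have $1$-Lipschitz gradients. At the origin, their absolute values are at most $d$ and their gradients have norm at most $\sqrt d$.
\end{assumption}
We write $\mathcal C_d$ for the class of these problems $(A,\ell,g)$. It does not depend on the kernel. Costs are of order one per component, so we measure errors in units of $d$. A \emph{control} is a progressively measurable process with $\alpha_s\in A(s)$. In this section we allow the noise $\sigma W$, $\sigma\in(0,1]$, in place of $W$. This is only a tool for the proofs, and the main results concern $\sigma=1$.

\subsection{The equilibrium and the coupled FSDE-BSVIE}
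A \emph{feedback} is a Borel function with $\varphi(s,x)\in A(s)$. Its closed-loop equation has a unique strong solution~\cite{Ver}, and $\E^\varphi_{s,x}$ refers to the solution with $X_s=x$. We use the following standard facts, see \cite[Chapter~2]{Krylov} and Appendix~\ref{app}. If $f$ is Borel with polynomial growth and $k\in\R$, then $v(s,x)=\E^\varphi_{s,x}[\int_s^Tf(r,X_r)\d r+kg(X_T)]$ is continuous and lies in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$. Its spatial gradient is continuous with polynomial growth,
\begin{equation}\label{eq:linear}
\partial_sv+\tfrac{\sigma^2}2\Delta v+\varphi\cdot\nabla v+f=0\quad\text{a.e.},
\end{equation}
and It\^o's formula applies to $v$ along every controlled state process.

Put $c^\varphi(s,x)=c(s,x,\varphi(s,x))$ and
\[
u^\varphi(t,s,x)=\E^\varphi_{s,x}\Big[\int_s^TD(t,r)c^\varphi(r,X_r)\d r+G(t)g(X_T)\Big],\qquad V^\varphi(t,x)=u^\varphi(t,t,x).
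\]
The feedback $\varphi$ is an \emph{equilibrium} if $\varphi(s,x)=R(s,x,\nabla V^\varphi(s,x))$ for all $(s,x)$. This is the equilibrium HJB equation of \cite{Yong,BKM}. By strong convexity, $R$ is well defined and $1$-Lipschitz in its last argument.

\begin{theorem}\label{thm:wp}
Under Assumptions~\ref{ass:kernel}--\ref{ass:class} there is exactly one equilibrium $\varphi$. For $\sigma=1$, its state process $X$ together with $Y_t=V^\varphi(t,X_t)$ and $Z_{t,s}=\nabla_xu^\varphi(t,s,X_s)$ solves \eqref{eq:BSVIE}.
\end{theorem}
The proof adapts the heat kernel argument of~\cite{Yong} to costs of quadratic growth and is given in Appendix~\ref{app}. From now on $\varphi$ is the equilibrium and $V=V^\varphi$.

\subsection{Short deviations}
Let $S(t,x)=\sup_\alpha\E[\int_t^T|c(s,X_s,\alpha_s)|\d s+|g(X_T)|]$, where $X_t=x$.

\begin{lemma}\label{lem:dev}
\begin{enumerate}
\item If the kernel factorizes, then $V(t,x)=\inf_\alpha J(t,x;\alpha)$.
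\item For every kernel, and every control $\alpha$ that follows $\varphi$ after time $t+\eta$,
\[
V(t,x)\le J(t,x;\alpha)+2L\eta\,S(t,x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
As in \cite{HP,LMW}, we differentiate in the evaluation date and set
\[
w(s,x)=\E^\varphi_{s,x}\Big[\int_s^T\partial_1D(s,r)c^\varphi(r,X_r)\d r+G'(s)g(X_T)\Big].
\]
The Markov property and Fubini's theorem give
\begin{equation}\label{eq:Vw}
V(t,x)=\E^\varphi_{t,x}\Big[\int_t^T(c^\varphi-w)(s,X_s)\d s+g(X_T)\Big].
\end{equation}
By \eqref{eq:linear} and the equilibrium condition,
\[
\partial_sV+\tfrac{\sigma^2}2\Delta V+\min_{a\in A(s)}\{a\cdot\nabla V+c(s,x,a)\}=w\quad\text{a.e.}
\]
If the kernel factorizes, then $w=-(M'/M)V$. Hence $MV$ solves the HJB equation with running cost $Mc$, and It\^o's formula proves the first claim.

In general, It\^o's formula gives, with $t'=t+\eta$,
\[
V(t,x)\le\E\Big[\int_t^{t'}c(s,X_s,\alpha_s)\d s+V(t',X_{t'})\Big]-\int_t^{t'}\E\,w(s,X_s)\d s.
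\]
The first term is $J(t,x;\alpha)$ with each weight changed by at most $L\eta$. Also $|\E\,w(s,X_s)|\le LS(t,x)$, since following $\alpha$ up to $s$ and $\varphi$ afterwards is a control.
\end{proof}

\section{Complexity of the equilibrium value}\label{sec:main}
We first count evaluations of the costs. An algorithm knows the kernel, the boxes $A(s)$ and the point $(t,x)$. It may be randomized and adaptive, and its computations are free. A \emph{query} returns the value and gradient of $\ell(s,\cdot,\cdot)$ or $g$ at a time and point of its choice. Let $Q(d,\varepsilon)$ be the least number of queries with which some algorithm returns $\widehat V$ such that
\[
\P\big(|\widehat V-V(t,x)|\le\varepsilon d\big)\ge\tfrac23
\]
for all problems in $\mathcal C_d$, all $t\in[0,T]$ and all $|x|\le\sqrt d$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:kernel} hold.
\begin{enumerate}
\item If the kernel factorizes, then $Q(d,\varepsilon)\le C\varepsilon^{-C}$ for all $d$ and all $\varepsilon\in(0,1]$, and $Cd\varepsilon^{-C}$ operations suffice. For every kernel, the same bounds hold with $\inf_\alpha J(t,x;\alpha)$ in place of $V(t,x)$.
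\item If the kernel does not factorize, there are $\varepsilon_0,c_0>0$ such that $Q(d,\varepsilon_0)\ge e^{c_0d}$ for all large $d$.
\end{enumerate}
\end{theorem}
Here an operation is an elementary operation on real numbers, a draw of a uniform or normal variable, or an evaluation of the kernel or of an endpoint of $A(s)$.

The difficulty remains when the costs are fully known. Call a problem in $\mathcal C_d$ \emph{explicit} if $A$ is piecewise constant, $g$ is linear, and
\[
\ell(s,x,a)=\mathbf 1_I(s)\big(\psi(x,a)-G(s)\,\lambda\cdot a\big)
\]
for an interval $I$, a quadratic polynomial $\psi$ and a vector $\lambda$, with all data given by rational numbers. These are linear-quadratic problems with box constraints. Call the kernel \emph{computable} if its value at a rational point can be found to accuracy $1/k$ in time polynomial in $k$ and the length of the point.

\begin{theorem}\label{thm:explicit}
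Let Assumption~\ref{ass:kernel} hold and suppose that the kernel does not factorize.
\begin{enumerate}
\item There are $\varepsilon_1>0$ and $t_*<T$ such that approximating $V(t_*,0)$ within $\varepsilon_1d$ for explicit problems is NP-hard.
\item Let the kernel be computable. There are explicit problems with dimensions $d_n$ and values $V_n$, and dates $\tau_n$, all constructible in time polynomial in $n$, such that approximating $V_n(\tau_n,x)$ within $1$, given $n$ and a rational $x\in[0,1]^{d_n}$, is PSPACE-hard.
\end{enumerate}
\end{theorem}

The proofs have four steps.
\begin{enumerate}
\item \textbf{Gradient descent.} Without a defect, the problem is strongly convex in the control, and each descent step multiplies the simulation cost by a constant.
\item \textbf{Later selves as a nonlinear layer.} The response of later selves enters the cost of an earlier self to first order, with weight $m$. For small displacements this term dominates the quadratic costs, and it need not be convex.
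\item \textbf{A hidden direction.} We let the response be triggered along one unknown direction only.
\item \textbf{An alternating game.} The weight $m$ varies with the evaluation date. We use this to make successive selves play against each other.
\end{enumerate}

\section{The upper bound}\label{sec:upper}
This section combines known ideas: gradient iterations on adapted controls that are evaluated only where needed~\cite{ZJ}, and recursive multilevel sampling \cite{Giles,HJK,BJKK,SW}.

Fix $t<T$ and $|x|\le\sqrt d$. Let $\nu$ be the product of the uniform law on $[t,T]$ and Wiener measure. A \emph{field} is an $\R^d$-valued function in $L^2(\nu)$, with norm $\|\cdot\|$. A \emph{step} is a query, an evaluation of a Brownian path at one time, or $O(d)$ operations. A field $F$ has \emph{price} $\pi\ge1$ if, for each $\delta\in(0,1]$, there is a randomized procedure $F^\delta$ that takes at most $\pi\delta^{-3}$ steps at any argument and satisfies $\E\|F^\delta-F\|^2\le\delta^2d$.

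\begin{lemma}\label{lem:price}
Let $F$ have price $\pi$ and $\|F\|\le C\sqrt d$. Let $\bar F(z)=\E[\kappa(z,\xi)F(\xi)]$, where $|\kappa|\le C$, the pair $(\xi,\kappa)$ is generated from $z$ in $C$ steps, and $\xi$ has law $\nu$ when $z$ has law $\nu$. Then $\bar F$ has price $C\pi$.
\end{lemma}
\begin{proof}
Put $F_0=F^1$ and $F_i=F^{2^{-i}}-F^{2^{1-i}}$, so that $\E\|F_i\|^2\le C4^{-i}d$. For $i=0,\dots,n$, average $5^{n-i}$ independent copies of $\kappa(z,\xi)F_i(\xi)$, and add the averages. By Jensen's inequality the bias has norm at most $C2^{-n}\sqrt d$. The integrated variance is at most $Cd\sum_i4^{-i}5^{i-n}\le C4^{-n}d$. The number of steps is at most $C\pi\sum_i5^{n-i}8^i\le C\pi8^n$. Choose $2^n$ of order $C/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
By Lemma~\ref{lem:dev} it suffices to approximate $\inf_\alpha J(t,x;\alpha)$. On square integrable adapted processes, $J$ is strongly convex with modulus $\min D$. Its gradient
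\[
\nabla J(\alpha)_s=D(t,s)\nabla_ac(s,X_s,\alpha_s)+\E\Big[\int_s^TD(t,r)\nabla_xc(r,X_r,\alpha_r)\d r+G(t)\nabla g(X_T)\,\Big|\,\F_s\Big]
\]
has a Lipschitz constant $L_0\le C$, and it has norm at most $C\sqrt d$ at every control. Let $\alpha^0=0$, and let $\alpha^{k+1}_s$ be the projection of $\alpha^k_s-\nabla J(\alpha^k)_s/L_0$ onto $A(s)$. This iteration contracts with ratio $1-\min D/L_0$. Thus $J(t,x;\alpha^k)$ is within $\varepsilon d/2$ of the infimum for some $k\le C\log(2/\varepsilon)$.

The field $\alpha^{k+1}$ is obtained from $\alpha^k$ by a fixed number of pointwise $C$-Lipschitz maps, time integrals and conditional expectations. All fields involved have norm at most $C\sqrt d$, uniformly in $k$. A Lipschitz map multiplies the price by $C$. The other two operations are covered by Lemma~\ref{lem:price}: one resamples the time, or the path after the current time. Hence $\alpha^k$ and its state fields $X_s$ and $X_T$ have price $C^{k+1}\le C\varepsilon^{-C}$.

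Finally, $J(t,x;\alpha^k)$ is the $\nu$-mean of $(T-t)D(t,s)c(s,X_s,\alpha^k_s)+G(t)g(X_T)$, a function with $L^2$ norm at most $Cd$. Using the $\delta$-approximations of the three fields changes it by at most $C\delta d$ in $L^1$. With $\delta=\varepsilon/C$ and $C\varepsilon^{-2}$ samples the mean absolute error is at most $\varepsilon d/6$, and Markov's inequality applies. The total number of steps is at most $C\varepsilon^{-C}$. Paths are generated only at the requested times, by Brownian bridge interpolation, which takes $d$ times a polynomial in the number of steps.
\end{proof}

\section{The lower bounds}\label{sec:lower}
Suppose that $m\not\equiv0$. By continuity there are rationals $0<t_*<s_0<s_1<T$ and a sign $\varsigma$ such that $\varsigma m(t_*,s)>0$ for $s\in I=[s_0,s_1]$. Define the Lipschitz function
\[
\theta(t)=\frac{\varsigma}{G(t)}\int_Im(t,s)\d s,\qquad t\in[t_*,s_0].
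\]
As $s_1\downarrow s_0$, the value $\theta(t_*)>0$ has order $s_1-s_0$, whereas $\theta(s_0)=O((s_1-s_0)^2)$ because $m(s_0,s_0)=0$. We fix $s_1$ so that
\begin{equation}\label{eq:theta}
\theta(s_0)<\theta(t_*)/4.
\end{equation}

\subsection{Later selves as a nonlinear layer}
Split the state as $(x,y)\in\R^p\times\R^q$ and the control as $(\beta,a)$. In the rest of this section $X$ denotes the $x$-part of the state. The boxes will force $\beta=0$ from time $s_0$ on. They allow $a$ to range over a box $A_0$ during $I$, and force $a=0$ otherwise. The costs are
\begin{equation}\label{eq:gadget}
\ell=\mathbf 1_I(s)\big(\psi(x,a)-G(s)\,\lambda\cdot a\big),\qquad g=\kappa\cdot x+\lambda\cdot y.
\end{equation}
Let $a^*(x)$ and $\Psi(x)$ be the minimizer and the minimum of $\frac12|a|^2+\psi(x,a)$ over $A_0$.

\begin{lemma}\label{lem:gadget}
For a problem of this form in $\mathcal C_{p+q}$, the equilibrium does not depend on $y$, and it prescribes $a=a^*(x)$ during $I$. If $t\le s_0$ and $\alpha$ follows the equilibrium after $s_0$, then
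\[
J(t,(x,0);\alpha)=\E\Big[\int_t^{s_0}\tfrac12D(t,s)|\beta_s|^2\d s+\int_I\big(D(t,s)\Psi(X_s)+m(t,s)\,\lambda\cdot a^*(X_s)\big)\d s+G(t)\,\kappa\cdot X_T\Big].
\]
\end{lemma}
\begin{proof}
For $y'\in\R^q$, the shifted feedback $\varphi(s,x,y+y')$ has value $V(t,x,y+y')-G(t)\lambda\cdot y'$. Since $R$ does not depend on $y$, it is an equilibrium. By uniqueness it equals $\varphi$, and therefore $\nabla_yV(s,\cdot)=G(s)\lambda$. This cancels the linear term of $\ell$ in the equilibrium condition, so $a=a^*(x)$. The terminal value of $y$ has mean $\E\int_Ia^*(X_s)\d s$, and substitution in \eqref{eq:cost} gives the formula.
\end{proof}

\subsection{A hidden direction}\label{sec:needle}
The way of hiding a direction below is a classical one in optimization~\cite{NY}. Lemma~\ref{lem:gadget} makes it available for convex costs.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
\emph{Step 1: the instances.} Let $p=q=n=\lfloor d/2\rfloor$, leaving one coordinate idle if $d$ is odd. Let $\eta<\min\{\frac12,s_0-t_*\}$ be a constant to be chosen, and put
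\[
\rho=\eta^2,\qquad r=\rho\sqrt n,\qquad R_0=(1+\sqrt T)\sqrt n,\qquad \bar a=n^{-1/2}\textstyle\sum_ia_i.
\]
Allow $\beta\in[-\eta,\eta]^n$ during $[t_*,t_*+\eta]$ and only $\beta=0$ otherwise. Thus a control displaces $x$ by at most $r$. Take $A_0=[0,\rho]^n$, $\kappa=0$ and $\lambda=-(\varsigma/\bar G)(1,\dots,1)$. For $v=0$ and for $v\in\{\pm n^{-1/2}\}^n$ set
\[
\mathcal K_v=\{(x,b)\in\R^n\times\R:\ |x|\le R_0,\ b\ge0,\ b\ge v\cdot x-r/2\},\qquad
\psi_v(x,a)=\tfrac12\operatorname{dist}\big((x,\bar a),\mathcal K_v\big)^2.
\]
The set $\mathcal K_v$ is closed, convex and contains the origin, so \eqref{eq:gadget} defines a problem in $\mathcal C_d$. Let $V_v$ be its value at $(t_*,0)$.

\emph{Step 2: the values differ.} For $v=0$ we have $a^*=0$ and $\Psi\ge0$, so $V_0\ge0$ by Lemma~\ref{lem:gadget}.

Let $v\ne0$. If $|x|\le R_0$ and $b\ge0$, the projection of $(x,b)$ onto the half-space $\{b\ge v\cdot x-r/2\}$ is $(x-\tau v,b+\tau)$ with $\tau=\frac12(v\cdot x-r/2-b)_+$. It lies in $\mathcal K_v$, since $|x-\tau v|\le|x|$. Hence, for $|x|\le R_0$ and $a\in A_0$,
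\begin{equation}\label{eq:response}
\psi_v(x,a)=\tfrac14(v\cdot x-r/2-\bar a)_+^2,\qquad \overline{a^*(x)}=\min\big\{\tfrac13(v\cdot x-r/2)_+,\,r\big\}.
\end{equation}
For all $x$ and all $a\in A_0$ we have $\psi_v(x,a)\le(|x|-R_0)_+^2+(v\cdot x)^2$. Since $\operatorname{Var}|W_s|\le T$, every control started at $(t_*,0)$ satisfies $\E\,\psi_v(X_s,a_s)\le2r^2+3T$. For $n\ge\rho^{-2}$ this gives
\[
S:=S(t_*,0)\le C(\eta^3n+\rho^2n+\rho n+\sqrt n)\le C\rho n.
\]

Now use $\beta=\eta\sqrt n\,v$ during $[t_*,t_*+\eta]$, and the equilibrium afterwards. For $s\in I$ we then have $X_s=rv+W_s-W_{t_*}$. For large $n$, with probability at least $\frac12$, both $|X_s|\le R_0$ and $v\cdot X_s\ge3r/4$. As $\overline{a^*}\ge0$ everywhere, \eqref{eq:response} yields $\E\,\overline{a^*(X_s)}\ge r/24$. By Lemma~\ref{lem:gadget} this control costs at most $(C\eta-c_1)\rho n$, where $c_1=G(t_*)\theta(t_*)/(24\bar G)$. Lemma~\ref{lem:dev} therefore gives $V_v+L\eta S\le(C\eta-c_1)\rho n$. Fix $\eta$ with $C\eta\le c_1/2$ and put $\varepsilon_0=c_1\rho/18$. Since $d\le3n$,
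\begin{equation}\label{eq:gap}
V_v\le V_v+L\eta S\le-3\varepsilon_0d.
\end{equation}

\emph{Step 3: the instances are hard to tell apart.} The projection of $(x,\bar a)$ onto $\mathcal K_0$ is $(x',\bar a_+)$, where $x'$ is the projection of $x$ onto the ball of radius $R_0$. If $v\cdot x'<r/2$, this point belongs to $\mathcal K_v$, and $\psi_v=\psi_0$ in a neighbourhood of $(x,a)$. For uniformly random $v\in\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives
\[
\P(v\cdot x'\ge r/2)\le e^{-c_2n},\qquad c_2=\frac{\rho^2}{8(1+\sqrt T)^2}.
\]
Run an algorithm with $Q$ queries on the instances $0$ and $v$, with the same random seed. Its queries on instance $0$ are independent of $v$, so the two runs agree except with probability $Qe^{-c_2n}$. If it has accuracy $\varepsilon_0d$, its output is at least $-\varepsilon_0d$ with probability at least $\frac23$ in the first run and at most $\frac13$ in the second. Hence $Q\ge e^{c_2n}/3$.
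\end{proof}

\subsection{Linear-quadratic problems}
We next realize an arbitrary shallow network through box constraints. Let $\chi(z)=\min\{\max\{z,0\},1\}$, let $\omega\in\R^p$, and let
\[
F(z)=\sum_{i=1}^q\mu_i\,\chi(h_i(z)),\qquad z\in\R^p,
\]
where $h=(h_1,\dots,h_q)$ is affine and all coefficients are rational. Let the integer $\Lambda\ge1$ bound the absolute values of the entries of $\mu$, $\omega$ and $h(0)$, as well as the absolute row and column sums of $\nabla h$. For $\eta$ the reciprocal of an integer, put
\[
\gamma=\frac1{3\Lambda\bar G},\qquad\rho=\eta^2,\qquad\sigma=\eta^4.
\]
We use the noise $\sigma W$ and, in \eqref{eq:gadget},
\[
A_0=[0,\gamma\rho]^q,\qquad\psi(x,a)=\tfrac14\big|a-3\gamma\rho\,h(x/\rho)\big|^2,\qquad\lambda=\varsigma\gamma\mu,\qquad\kappa=\gamma^2\omega.
\]
Choose disjoint \emph{windows} of length $\eta$ in $[t_*,s_0)$, with rational endpoints. Each coordinate of $\beta$ may range over $[0,\eta]$ during at most one window, and is zero otherwise. So a control moves each coordinate of $x/\rho$ by an amount in $[0,1]$. Since $3\gamma\nabla h$ has operator norm at most one, this is an explicit problem in $\mathcal C_{p+q}$.

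\begin{lemma}\label{lem:embed}
Put $\xi=X_T/\rho$ and $H_t(z)=\theta(t)F(z)+\omega\cdot z$. Start from $(\rho z,0)$, with $|z|_\infty\le2$, at the left endpoint $t$ of a window. For every control $\alpha$ that follows $\varphi$ after $t+\eta$,
\[
\Big|\frac{V(t,(\rho z,0))}{\gamma^2\rho\,G(t)}-\E^\varphi H_t(\xi)\Big|\le C\Lambda^2(p+q)\eta,\qquad
\E^\varphi H_t(\xi)\le\E^\alpha H_t(\xi)+C\Lambda^2(p+q)\eta.
\]
\end{lemma}
\begin{proof}
Minimizing coordinatewise gives $a_i^*(x)=\gamma\rho\,\chi(h_i(x/\rho))$, so $\lambda\cdot a^*(x)=\varsigma\gamma^2\rho F(x/\rho)$. In Lemma~\ref{lem:gadget} the cost of $\beta$ is at most $Cp\rho\eta$. For $s\in I$ we have $\E\Psi(X_s)\le C(p+q)\rho^2$ and $\E|F(X_s/\rho)-F(\xi)|\le Cq\Lambda^2\sigma/\rho$. Hence the cost of $\alpha$, divided by $\gamma^2\rho G(t)$, is within $C\Lambda^2(p+q)\eta$ of $\E^\alpha H_t(\xi)$. The same holds for $\varphi$, which is the first claim. Since $S(t,(\rho z,0))\le C(p+q)\rho$, the second follows from Lemma~\ref{lem:dev}.
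\end{proof}

The small noise is removed by replication.

\begin{lemma}\label{lem:rep}
Consider $(A,\ell,g)\in\mathcal C_d$ with $\sigma=N^{-1/2}$, $N\in\mathbb N$, and value $V$. For $\mathbf x\in(\R^d)^N$ let $[\mathbf x]$ be the mean of its $N$ blocks. The problem with unit noise, boxes $A(s)^N$ and costs $N\ell(s,[\mathbf x],[\mathbf a])$ and $Ng([\mathbf x])$ belongs to $\mathcal C_{Nd}$ and has value $NV(t,[\mathbf x])$. It is explicit if the original problem is.
\end{lemma}
\begin{proof}
Each block of the new gradients equals the old gradient at the mean, and $\sqrt N|[\mathbf x]|\le|\mathbf x|$. This gives Assumption~\ref{ass:class}. Apply $\varphi(s,[\mathbf x])$ to every block. The mean then follows the original closed-loop equation, so this feedback has value $NV(t,[\mathbf x])$, and each block of its gradient is $\nabla V(t,[\mathbf x])$. Since $|\mathbf a|^2\ge N|[\mathbf a]|^2$, with equality exactly for equal blocks, the feedback satisfies the equilibrium condition. The last claim is immediate from the form of the costs.
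\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}, part 1]
There is $\delta_1>0$ such that approximating the maximum cut of a $3$-regular graph on $n$ vertices within $\delta_1n$ is NP-hard~\cite{BK}. Take $\omega=0$, the single window $[t_*,t_*+\eta]$ for all coordinates, and
\[
F(z)=-\sum_{\text{edges }uv}\big(\chi(z_u-z_v)+\chi(z_v-z_u)\big).
\]
Then $p+q=4n$ and $\Lambda=6$. On $[0,1]^n$ the function $F=-\sum|z_u-z_v|$ is concave, so its minimum there is $-\mathrm{maxcut}$. Starting from $z=0$, the vector $\xi$ is a point of $[0,1]^n$ plus the noise $\eta^2(W_T-W_{t_*})$, and every point of the cube is reached by a constant control. Lemma~\ref{lem:embed} gives
\[
V(t_*,0)=-\gamma^2\rho\,G(t_*)\theta(t_*)\big(\mathrm{maxcut}+O(n\eta)\big).
\]
Fix $\eta$ so that the last error is below $\delta_1n/3$, and apply Lemma~\ref{lem:rep} with the constant $N=\eta^{-8}$. Then $d=4Nn$. For small $\varepsilon_1$, an approximation within $\varepsilon_1d$, multiplied by a fixed rational number, gives the maximum cut within $\delta_1n$.
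\end{proof}

\subsection{An alternating game}
In Node Kayles, two players alternately pick a vertex of a graph. A new vertex must be distinct from, and not adjacent to, all earlier ones, and the player who cannot move loses. Deciding whether the first player wins is PSPACE-complete~\cite{Schaefer}. We assign move $j$ to the selves in window $j$ and allow them to pass. They will gain $\frac14$ by moving and lose $\frac34$ if their successors move, so they move exactly in winning positions. A similar alternation occurs among the sophisticated procrastinators of~\cite{OR}.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}, part 2]
Let the graph have $n\ge2$ vertices, and put $r=1/(250n^3)$ and $\delta=r/n$. We write $O^*(\cdot)$ for a bound up to a factor that is polynomial in $n$ and independent of $\eta$ and of the graph.

\emph{Step 1: the network.} Let $z=(z^0,\dots,z^{n-1},e)$, with blocks $z^i\in\R^n$ and $e\in\R^{n\times n}$. The block $e$ is never controlled. Its initial value $e^*$ is the adjacency matrix plus the identity, and this is the only place where the graph enters. Put $k_i(z)=\sum_v\chi(z^i_v)$, and let $\Pi_i(z)$ be the sum of the nonnegative terms
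\begin{align}
&\chi\big((z^i_v-r)/r\big)-\chi\big((z^i_v-1+2r)/r\big)&&\text{for all }v,\label{eq:P1}\\
&\chi\big(3(z^i_u+z^i_v)-4\big)&&\text{for all }u<v,\label{eq:P2}\\
&\chi\big(3(z^l_u+z^i_v+e_{uv})-7\big)&&\text{for all }u,v\text{ and }l<i,\label{eq:P3}\\
&\chi\big(3(z^i_v-\textstyle\sum_uz^{i-1}_u)-1\big)&&\text{for all }v,\text{ if }i\ge1.\label{eq:P4}
\end{align}
The term \eqref{eq:P1} vanishes if $z^i_v$ is within $r$ of $\{0,1\}$, and equals one on $[2r,1-2r]$. At Boolean inputs the arguments in \eqref{eq:P2}--\eqref{eq:P4} are either $2$ or at most $-1$. These terms are therefore $0$ or $1$, and they do not change when each input is perturbed by at most $4r$.

A \emph{history} is a sequence $b=(b^0,\dots,b^{j-1})$ in $\{0,1\}^n$. It is \emph{legal} if \eqref{eq:P2}--\eqref{eq:P4} vanish for $i<j$, with $e=e^*$. This means that each block picks at most one vertex, that the picks obey the rules of the game, and that a zero block, or pass, is followed only by passes. Put $\mathrm{win}(b)=1$ if $b$ contains no pass and the player to move can force a win, and $\mathrm{win}(b)=0$ otherwise.

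Fix a rational $\bar\theta\in(\theta(t_*)/2,\theta(t_*))$ and define
\[
F=\sum_{i=0}^{n-1}\big((n+i+\tfrac12)k_i+n\Pi_i\big),\qquad\omega\cdot z=-n\bar\theta\sum_{i,v}z^i_v.
\]
Then $p$, $q$ and $\Lambda$ are $O^*(1)$.

\emph{Step 2: the windows.} The numbers $\theta_j=n\bar\theta/(n+j+\frac34)$, $0\le j<n$, lie in $(\bar\theta/2,\bar\theta)$ and decrease in steps of at least $\bar\theta/(4n)$. Compute $\theta$ within $\eta$ on the grid $t_*,t_*+\eta,\dots$, and let $t_j$ be the first grid point where the computed value is at most $\theta_j$. Put $t_n=s_0$. By \eqref{eq:theta} and the Lipschitz continuity of $\theta$, for $\eta\le1/(Cn)$ these points exist and
\[
|\theta(t_j)-\theta_j|\le C\eta,\qquad t_{j+1}-t_j-\eta\ge1/(Cn).
\]
Block $j$ is controlled during the window $[t_j,t_j+\eta]$. Define
\[
K_j=\sum_{i\ge j}k_i,\qquad U_j=\sum_{i\ge j}\big((i-j-\tfrac14)k_i+n\Pi_i\big).
\]
These functions are $O^*(1)$, we have $0\le K_j\le n^2$ and $U_n=K_n=0$, and
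\begin{equation}\label{eq:rec}
U_j=-\tfrac14k_j+n\Pi_j+(U_{j+1}+K_{j+1}),\qquad U_{j+1}+K_{j+1}\ge0.
\end{equation}

\emph{Step 3: one window.} Call $z$ \emph{$j$-regular} if it is within $j\eta$, in the maximum norm, of a point $(\bar z^0,\dots,\bar z^{j-1},0,\dots,0,e^*)$ with all $\bar z^i\in[0,1]^n$. Call it \emph{close to} a history $b$ of length $j$ if in addition $|\bar z^i-b^i|_\infty\le3r$ for $i<j$.

Start at time $t_j$ from $x=\rho z$ with $z$ $j$-regular. By Lemma~\ref{lem:gadget} we may take $y=0$. Under any control, $\E|\xi^i_v-\chi(\xi^i_v)|=O^*(\eta)$, and hence
\begin{equation}\label{eq:Hj}
\theta_j^{-1}\,\E H_{t_j}(\xi)=\E\sum_{i=0}^{n-1}\big((i-j-\tfrac14)k_i(\xi)+n\Pi_i(\xi)\big)+O^*(\eta).
\end{equation}
The terms with $i<j$ involve only coordinates that are no longer controlled. So Lemma~\ref{lem:embed} gives $\E^\varphi U_j(\xi)\le\E^\alpha U_j(\xi)+O^*(\eta)$ for every $\alpha$ that follows $\varphi$ after the window.

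For $\zeta\in[0,1]^n$, let $\bar U(\zeta)$ and $\bar K(\zeta)$ be the expectations of $U_j(\xi)$ and $K_j(\xi)$ when the equilibrium is started at time $t_j+\eta$ from the scaled state $z$ with $\zeta$ added to block $j$. A control $\alpha$ produces a random displacement $\zeta^\alpha\in[0,1]^n$, and the true scaled state at $t_j+\eta$ contains in addition the noise $\eta^2(W_{t_j+\eta}-W_{t_j})$. No control acts between $t_j+\eta$ and $t_{j+1}$. Conditionally on $\F_{t_j+\eta}$, the state at $t_{j+1}$ is thus Gaussian, and deleting this noise changes its law by at most $C\sqrt n\,|W_{t_j+\eta}-W_{t_j}|$ in total variation. Therefore
\[
\E^\alpha U_j(\xi)=\E\bar U(\zeta^\alpha)+O^*(\sqrt\eta),
\]
and likewise for $K_j$. Every deterministic $\zeta$ is produced by a constant control. With $\zeta^*$ the equilibrium displacement, we obtain
\begin{equation}\label{eq:oneshot}
|\E^\varphi U_j(\xi)-\E\bar U(\zeta^*)|\le\delta,\qquad|\E^\varphi K_j(\xi)-\E\bar K(\zeta^*)|\le\delta,\qquad\E\bar U(\zeta^*)\le\inf\bar U+\delta.
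\end{equation}
Here and below, $1/\eta$ is a polynomial in $n$, so large that $n\eta\le r$ and that the errors $O^*(\sqrt\eta)$ in each estimate add up to at most $\delta$.

\emph{Step 4: backward induction.} Put $\epsilon_j=14(n-j)n^2r\le\frac1{16}$ and $\epsilon_j'=13(n-j)nr$. We claim that, if $z$ is close to a legal history $b$ of length $j$, then
\begin{equation}\label{eq:claim}
\big|\E^\varphi U_j(\xi)+\tfrac14\mathrm{win}(b)\big|\le\epsilon_j,\qquad\big|\E^\varphi K_j(\xi)-\mathrm{win}(b)\big|\le\epsilon'_j.
\end{equation}
For $j=n$ all terms vanish. Assume the claim for $j+1$. We estimate $\bar U$ and $\bar K$. Outside an event of probability $O^*(\eta)$, the scaled noise $\eta^2(W_s-W_{t_j+\eta})$ stays below $\eta$ in the maximum norm up to time $T$. The exceptional event contributes at most $\delta$ to each estimate below.

Call $\zeta$ \emph{proper} if it is within $3r$ of a Boolean vector $b^j$ for which $b^+=(b,b^j)$ is legal. If $\zeta$ is not proper, then either one of its coordinates lies in $(3r,1-3r)$, or its rounding is illegal. In both cases $\Pi_j(\xi)\ge1$ outside the exceptional event. By \eqref{eq:rec}, $\bar U(\zeta)\ge\frac34n-\delta\ge1$.

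If $\zeta$ is proper, then outside the exceptional event $|k_j(\xi)-|b^j||\le4nr$, and the state at $t_{j+1}$ is close to $b^+$. If $\zeta=b^j$, then also $\Pi_j(\xi)=0$. Put
\[
o(b^j)=-\tfrac14|b^j|+\tfrac34\mathrm{win}(b^+),\qquad\epsilon=nr+\epsilon_{j+1}+\epsilon'_{j+1}+\delta\le\epsilon_j-2\delta.
\]
The Markov property, \eqref{eq:rec} and the induction hypothesis give
\[
\bar U(\zeta)\ge o(b^j)-\epsilon,\qquad\bar U(b^j)\le o(b^j)+\epsilon,\qquad\big|\bar K(\zeta)-|b^j|-\mathrm{win}(b^+)\big|\le4nr+\epsilon'_{j+1}+\delta.
\]
Now $o$ equals $0$ for a pass, $-\frac14$ for a move that leaves the opponent in a losing position, and $\frac12$ for any other legal move. Thus $\min o=-\frac14\mathrm{win}(b)$, every minimizer satisfies $|b^j|+\mathrm{win}(b^+)=\mathrm{win}(b)$, and every other legal choice is worse by at least $\frac14$. In particular $|\inf\bar U+\frac14\mathrm{win}(b)|\le\epsilon$, and \eqref{eq:oneshot} gives the first bound in \eqref{eq:claim}.

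Since $\epsilon\le\frac1{16}$, we have $\bar U(\zeta)\ge\inf\bar U+\frac18$ unless $\zeta$ is within $3r$ of a minimizer of $o$. By \eqref{eq:oneshot} and Markov's inequality, $\zeta^*$ is within $3r$ of a minimizer with probability at least $1-8\delta$. Hence
\[
|\E^\varphi K_j(\xi)-\mathrm{win}(b)|\le4nr+\epsilon'_{j+1}+2\delta+8\delta n^2\le\epsilon'_j.
\]
This proves \eqref{eq:claim}.

\emph{Step 5: conclusion.} Take $\tau_n=t_0$ and $z=(0,\dots,0,e^*)$, which is close to the empty history. Put $\Theta=\gamma^2\rho\,G(t_0)\theta_0$. By Lemma~\ref{lem:embed}, \eqref{eq:Hj} and \eqref{eq:claim},
\[
\big|\Theta^{-1}V(t_0,(\rho z,0))+\tfrac14\mathrm{win}(\emptyset)\big|\le\tfrac1{16}+\delta\le\tfrac1{12}.
\]
Apply Lemma~\ref{lem:rep} with $N=\eta^{-8}$. The resulting explicit problem depends only on $n$ and is constructible in polynomial time. At the replicated initial state, its value is at most $-N\Theta/6$ if the first player wins, and at least $-N\Theta/12$ otherwise. Since $N\Theta\ge\gamma^2\eta^{-6}/C$, we may assume $N\Theta\ge100$. An approximation within $1$ then decides the game.
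\end{proof}

\section{Consequences for deep solvers}\label{sec:deep}
In this section the kernel does not factorize. Theorem~\ref{thm:main} already applies to every training procedure that sees the costs through their values and gradients. We add two consequences that do not depend on how a network is trained.

\subsection{Size of the networks}
\begin{corollary}
Suppose that the kernel is computable and that $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. Then no sequence of ReLU networks with rational parameters and description length polynomial in $d_n$ approximates the functions $V_n(\tau_n,\cdot)$ of Theorem~\ref{thm:explicit} within $1$ uniformly on $[0,1]^{d_n}$.
\end{corollary}
\begin{proof}
Such a network can be evaluated in polynomial time. Given as advice, it would decide Node Kayles on all graphs with $n$ vertices.
\end{proof}

\subsection{A posteriori bounds}
For \eqref{eq:BSVIE} started at $(t_*,0)$, the time continuous loss of~\cite{GGA} is
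\[
\mathcal L(\Y,\Z)=\int_{t_*}^T\E\Big|\Y_t-\int_t^TD(t,s)c(s,\widehat X_s,\widehat\alpha_s)\d s+\int_t^T\Z_{t,s}^\top\d W_s-G(t)g(\widehat X_T)\Big|^2\d t,
\]
where $\widehat X$ is driven by $\widehat\alpha_s=R(s,\widehat X_s,\Z_{s,s})$. The a posteriori analysis of~\cite{GGA} treats decoupled systems. Its authors ask whether the difficulties observed for strongly coupled forward-backward SDEs~\cite{AAO} also arise for their method. In high dimension they do, in the following sense.

\begin{corollary}
There is $c_3>0$ such that, for all large $d$, some problem in $\mathcal C_d$ admits a candidate $(\Y,\Z)$, affine in the state, with
\[
\mathcal L(\Y,\Z)\le e^{-c_3d}\qquad\text{and}\qquad\int_{t_*}^T\E|Y_t-\Y_t|^2\d t\ge c_3d^2.
\]
\end{corollary}
\begin{proof}
Take an instance $v\ne0$ from Section~\ref{sec:needle}, and the feedback functions $\Y(t,x,y)=G(t)\lambda\cdot y$ and $\Z(t,s)=(0,G(t)\lambda)$. They produce $\beta=0$ and $a=a^*(x)\mathbf 1_I$, so the residual at date $t$ is
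\[
-\int_{I\cap[t,T]}\big(D(t,s)\Psi+m(t,s)\,\lambda\cdot a^*\big)(B_s)\d s,
\]
where $B_s$ is the $x$-part of $W_s-W_{t_*}$. The integrand has fourth moment at most $Cn^4$. By \eqref{eq:response} it vanishes unless $|B_s|>R_0$ or $v\cdot B_s>r/2$, and by Gaussian concentration this event has probability exponentially small in $n$. The first bound follows from the Cauchy--Schwarz inequality.

For $t\in[t_*,t_*+\eta]$ we have $\E\Y_t=0$. The running cost is nonnegative on this interval, so \eqref{eq:Vw} and \eqref{eq:gap} give $\E Y_t\le V_v+L\eta S\le-3\varepsilon_0d$. This proves the second bound.
\end{proof}

\subsection{Comparison with existing results}
Our lower bounds are worst-case statements, and the constants $\varepsilon_0$ and $\varepsilon_1$ are small and not optimized. They are compatible with the experiments of~\cite{GGA}, whose $500$-dimensional example is decoupled. They are also compatible with multilevel Picard results such as~\cite{HJK}, because the Lipschitz constant of the driver in \eqref{eq:BSVIE} grows with $d$. That growth is present for every kernel, and by Theorem~\ref{thm:main} convexity compensates for it exactly when the kernel factorizes.

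\begin{remark}
The hard instances use costs and boxes that depend on time. We do not know whether the lower bounds persist for time-independent data, or whether part 2 of Theorem~\ref{thm:main} holds without control constraints.
\end{remark}

\appendix
\section{Proof of Theorem~\ref{thm:wp}}\label{app}
In this appendix constants may also depend on $d$ and $\sigma$. Let $P_\tau$ be the semigroup of $\sigma W$. Gaussian integration by parts gives
\begin{equation}\label{eq:heat}
|\nabla P_\tau f(x)|\le\sigma^{-1}\tau^{-1/2}\,\|f(x+\sigma W_\tau)\|_{L^2}.
\end{equation}

\emph{The linear equation.} For a feedback $\varphi$ and a Borel function $p\colon\Delta[0,T]^2\times\R^d\to\R^d$, put
\[
\Phi^\varphi p(t,s,\cdot)=G(t)P_{T-s}\nabla g+\int_s^T\nabla P_{r-s}\big[\varphi(r,\cdot)\cdot p(t,r,\cdot)+D(t,r)c^\varphi(r,\cdot)\big]\d r.
\]
For $a\in A(r)$ we have $|c(r,x,a)-c(r,x,0)|+|\nabla_xc(r,x,0)|\le C(1+|x|)$. Move the gradient onto $c(r,\cdot,0)$ and apply \eqref{eq:heat} to the remaining terms. For large $K$ and $k_0$, independent of $\varphi$, the map $\Phi^\varphi$ then preserves
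\[
\mathcal B=\big\{p:\ |p(t,s,x)|\le Ke^{k_0(T-s)}(1+|x|)\big\}
\]
and contracts in the corresponding weighted supremum norm. Its fixed point is the gradient of a mild solution of \eqref{eq:linear} with $f=D(t,\cdot)c^\varphi$. By the $L^p$ theory of the heat equation and the It\^o--Krylov formula, that solution is $u^\varphi(t,\cdot,\cdot)$. The same argument with polynomial weights gives the facts stated around \eqref{eq:linear}.

\emph{The equilibrium equation.} It follows that equilibria correspond one-to-one to fixed points in $\mathcal B$ of the map $\Phi p=\Phi^{\varphi_p}p$, where $\varphi_p(s,x)=R(s,x,p(s,s,x))$. Let $p,p'\in\mathcal B$ satisfy $|p-p'|(t,s,x)\le\delta(s,x)$ for all $t\le s$, with $\delta$ Borel. Since $R$ is $1$-Lipschitz in its last argument, \eqref{eq:heat} yields
\[
|\Phi p-\Phi p'|(t,s,x)\le C\int_s^T(r-s)^{-1/2}\big\|(1+|B_r|)\,\delta(r,B_r)\big\|_{L^2}\d r,
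\]
where $B_r=x+\sigma(W_r-W_s)$.

Suppose that a unique fixed point has been constructed for $s\ge T'$, which is trivial for $T'=T$, and let $p$ and $p'$ agree with it there. Iterate the last inequality $k$ times, using Minkowski's inequality and the Markov property. For $s\in[T'-\tau,T']$ we obtain
\[
|\Phi^kp-\Phi^kp'|(t,s,x)\le\frac{C^{k+1}\tau^{k/2}}{\Gamma(1+k/2)}\Big\|\sup_{s\le r\le T'}(1+|B_r|)^{k+1}\Big\|_{L^2}
\le\frac{C^{k+1}\tau^{k/2}}{k^{k/2}}\Big((1+|x|)^{k+1}+(\tau k)^{(k+1)/2}\Big).
\]
If $C\tau<1$, the right-hand side is summable in $k$ for every $x$. Hence the iterates converge pointwise, the limit is a fixed point by dominated convergence, and it is unique for $s\ge T'-\tau$. Since $\tau$ does not depend on $T'$, finitely many steps cover $[0,T]$.

Finally, It\^o's formula for $s\mapsto u^\varphi(t,s,X_s)$ on $[t,T]$ gives \eqref{eq:BSVIE}. \qed
\end{document}
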